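\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algcompatible}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From Stratified Random Search to Minimax Regret\\ in Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scattering dimension $d_s$ of a function governs the speed of random search, and the zooming dimension $d_z$ governs the speed of adaptive discretization. For Lipschitz bandits on $[0,1]^d$ with bounded noise whose density is bounded below, Han, Feng and Wang obtained regret $\tO(T^{\frac{d_z}{d_z+1}})$, in which $d_s$ affects only the constant. We show that the two dimensions multiply. Under the same assumptions, a new algorithm, BLiN-SRS, has expected regret $\O(T^{\frac{d_zs}{d_zs+d}})$, where $s=\min\{d_s,d\}$. Whenever $d_s<d$ the exponent is strictly smaller, and we prove a lower bound that matches up to a constant factor. For sub-Gaussian noise we also find the minimax exponent. It is smaller than the zooming exponent $\frac{d_z+1}{d_z+2}$ whenever $d_s<d$, and it has a phase transition at $d_z=d-1$. Finally, we show that no algorithm attains these rates without knowing $d_s$.
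\end{abstract}

\section{Introduction}

Random search \cite{BB} and adaptive discretization \cite{KSU,BMSS} are two standard approaches to the zeroth-order problem
\[
\max_{x\in[0,1]^d} f(x),
\]
where $f$ is Lipschitz but need not be smooth or concave. They favor opposite landscapes. Random search is fast when near-optimal points are plentiful, that is, when the scattering dimension $d_s$ of Han, Feng and Wang \cite{HFW} is small. Adaptive discretization is fast when near-optimal points are scarce, that is, when the zooming dimension $d_z$ is small.

The BLiN-MOS algorithm of \cite{HFW} draws on both approaches. For noise on a bounded interval with density bounded below, its regret is $\O(T^{\frac{d_z}{d_z+1}}(\log T)^{\frac1{d_z+1}})$ with high probability \cite[Theorem 4]{HFW}. This exponent does not involve $d_s$. So the benefit of a large near-optimal region, which \cite{HFW} calls the blessing of the zooming dimension, does not show in the rate.

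This paper determines the size of that benefit. Our algorithm, Batched Lipschitz Narrowing with Stratified Random Search (BLiN-SRS), stops refining its partition while the cubes are still much wider than the target accuracy. It then keeps one random arm in each surviving cube and compares only these arms. With $s=\min\{d_s,d\}$, the effect is to replace $d_z$ by $d_zs/d$, which is at most $\min\{d_z,d_s\}$.

The contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item Under the assumptions of \cite[Theorem 4]{HFW}, BLiN-SRS has expected regret $\O(T^{\frac{d_zs}{d_zs+d}})$. There is no logarithmic factor, and $d_z$ need not be known (Theorem \ref{thm:main}).
\item If $d_z<d$ is known, the same rate is attained with $\O(\log\log T)$ rounds of communication. If $d_s<d$, a constant number of rounds already beats the exponent $\frac{d_z}{d_z+1}$ (Theorem \ref{thm:batch}).
\item For sub-Gaussian noise we obtain regret $\tO(T^{\frac{D}{D+1}})$ with $D=\max\{\frac{s(d_z+1)}{d},\,s+d_z+1-d\}$, where the zooming rate has $D=d_z+1$ (Theorem \ref{thm:subg}).
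\item Both exponents are minimax optimal, and not knowing $d_s$ has a polynomial cost (Theorem \ref{thm:lower}).
\end{enumerate}

\section{Related Works}

The closest work is \cite{HFW}, from which we take the model and the scattering dimension. The narrowing scheme, and the use of rapidly changing edge lengths to reach $\O(\log\log T)$ batches, come from the BLiN algorithm of Feng, Huang and Wang \cite{FHW}. Feng \cite{Feng} removed the need to know $d_z$ in that schedule by counting surviving cubes. Our stopping rule also uses these counts.

For sub-Gaussian noise the standard rate is $\tO(T^{\frac{d_z+1}{d_z+2}})$ \cite{KSU,BMSS}. Potfer and Perchet \cite{PP} refined it to an integral of the gap function. Their exponent is smaller when the set of maximizers has higher dimension than the suboptimal level sets, and it is the zooming exponent when the maximizer is unique. Our improvement holds for unique maximizers too. Their lower bound concerns algorithms that keep the worst-case rate on all Lipschitz functions, which we do not require.

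Faster rates are known under the pointwise condition $f(x^*)-f(x)\le C\|x-x^*\|^{\alpha}$ with $\alpha$ known \cite{AOS,BMSS}; see also \cite{LC}. That condition places a large ball inside every near-optimal set. With $\alpha=d/s$ it leads to the second term in $D$ above, and for $d=1$ our sub-Gaussian exponent agrees with that of Auer, Ortner and Szepesv\'ari \cite{AOS}. The scattering dimension guarantees volume but allows near-optimal sets to be fragmented. This is the source of the first term in $D$, and our lower bound shows that the term is needed.

Several of our tools have earlier uses. Playing on a random subset of arms is standard in bandits with infinitely many arms or many optimal arms \cite{WAM,ZN,Ji}. Malherbe and Vayatis \cite{MV} combined random sampling with Lipschitz pruning in noise-free optimization. Our intervals for bounded noise are those of set membership estimation, which Xu and Li \cite{XL} applied to linear bandits. The testing argument in Theorem \ref{thm:lower} follows the lower bounds for adaptation to smoothness in \cite{LC,Hadiji}. Its new ingredient is a family of hard functions that satisfy the scattering condition on every cube containing the maximizer.

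\medskip
\noindent\textbf{Paper Organization.} Section \ref{sec:dims} relates the two dimensions and analyzes stratified random search. Section \ref{sec:alg} presents BLiN-SRS and its regret bounds. Section \ref{sec:lower} gives the lower bounds. Proofs of the lemmas are in the Appendix.

\section{Combining Zooming Dimension and Scattering Dimension}\label{sec:dims}

Let $\X=[0,1]^d$, with the supremum norm $\|\cdot\|$ and Lebesgue measure $\nu$. For a continuous $f:\X\to\mathbb R$ with maximum $f^*$, write $\Delta(x)=f^*-f(x)$ and $S(t)=\{x:\Delta(x)\le t\}$. Let $r_m=2^{-m}$. Cubes are axis-parallel, and closed unless stated otherwise.

\begin{definition}\label{def:class}
Fix $\kappa_z\ge1$ and $\kappa_s\in(0,1]$. For $0<d_z\le d$ and $d_s>0$, the class $\F(d_z,d_s)$ consists of the $1$-Lipschitz functions on $\X$ with the following properties.
\begin{itemize}
\item[(Z)] For every $m\ge0$, at most $\kappa_zr_m^{-d_z}$ dyadic cubes of edge $r_m$ lie inside $S(6r_m)$.
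\item[(S)] There is a maximizer $x^*$ such that, for every cube $q\subseteq\X$ containing $x^*$ and every $\alpha\in(0,1]$,
\[
\nu\big(q\cap S(\alpha\max\nolimits_q\Delta)\big)\ge\kappa_s\alpha^{d_s}\nu(q).
\]
\end{itemize}
\end{definition}

The zooming and scattering dimensions in \cite[Theorem 4]{HFW} are the least exponents in (Z) and (S). Throughout we put
\[
s=\min\{d_s,d\},\qquad p=d/s\ge1 .
\]
The letters $C,c$ denote positive constants that may change from line to line. In the upper bounds they depend only on $d,d_z,d_s,\kappa_z,\kappa_s$ and the noise constant $\kappa_p$ introduced below.

\begin{proposition}\label{prop:vol}
Let $f\in\F(d_z,d_s)$. Then $\nu(S(t))\ge\kappa_st^s$ for $0<t\le1$, and $\nu(S(t))\le2^d\kappa_zt^{d-d_z}$ for all $t>0$. In particular $s+d_z\ge d$, and for fixed $b,\lambda>0$,
\begin{equation}\label{eq:int}
\int_\X e^{-b(\Delta/u)^\lambda}\,d\nu\le C_{b,\lambda}\,u^{d-d_z}\qquad\text{for all }u>0 .
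\end{equation}
\end{proposition}

\begin{proof}
Since $\Delta\le1$, condition (S) with $q=\X$ gives $\nu(S(t))\ge\kappa_st^{d_s}$. The set $S(t)$ contains all points within distance $t$ of $x^*$, so also $\nu(S(t))\ge t^d$. The upper bound is trivial for $t>1$. For $t\le1$, choose $r_m\in[t,2t)$. A dyadic cube of edge $r_m$ that meets $S(t)$ lies in $S(2r_m)$, so (Z) gives $\nu(S(t))\le\kappa_zr_m^{d-d_z}$. Finally, the integral is at most $\sum_{j\ge0}e^{-bj^\lambda}\nu(S((j+1)u))$.
\end{proof}

Our upper bounds use (S) only through this proposition, hence only for $q=\X$.

\subsection{Stratified Random Search}

Stratified random search draws one uniform point from each cube of a given family. If the cubes have edge $r$, the Lipschitz property guarantees accuracy $r$. Randomization improves this to $r^p$.

\begin{proposition}\label{prop:srs}
Let $f\in\F(d_z,d_s)$, and let $\A$ be a family of dyadic cubes of edge $r$ that covers $S(r)$. Draw independent uniform points $x_q\in q$ for $q\in\A$, and let $G=\min_q\Delta(x_q)$. Then $G\le r$, and for every $q\in\A$ and $t\ge0$,
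\[
\Pr(G>t\mid x_q)\le\exp\big(1-\kappa_s(t/r^p)^s\big).
\]
Consequently $\E G\le Cr^p$.
\end{proposition}

\begin{proof}
Some cube contains $x^*$, so $G\le r$, and we may assume $t\le r$. The numbers $\pi_{q'}=\nu(q'\cap S(t))/r^d\in[0,1]$ then sum to $\nu(S(t))/r^d\ge\kappa_s(t/r^p)^s$. The conditional probability is at most $\prod_{q'\ne q}(1-\pi_{q'})\le\exp(1-\sum_{q'}\pi_{q'})$. Integrating over $t$ bounds $\E G$.
\end{proof}

Without noise, the narrowing scheme of Section \ref{sec:alg} finds such a family with $\O(r^{-d_z})$ evaluations. So $T$ evaluations give expected gap $\O(T^{-\frac{d}{d_zs}})$. Narrowing alone gives $\O(T^{-1/d_z})$, and random search alone gives $\O(T^{-1/d_s})$.

\subsection{A Numeric Example}

The function $1-\frac1p\|x\|^p$ has $d_s=d/p$ and $d_z=d(p-1)/p$ \cite{HFW}. For the class of all functions with these two dimensions, the regret exponents under bounded noise are as follows. The last four columns take $d=4$.
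\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|cccc}
 &\text{exponent}&p=2&p=4&p=10&p\to\infty\\ \hline
\text{BLiN-MOS}&\frac{d(p-1)}{d(p-1)+p}&2/3&3/4&18/23&4/5\\
\text{BLiN-SRS}&\frac{d(p-1)}{d(p-1)+p^2}&1/2&3/7&9/34&0
\end{array}
\]
As the landscape flattens, the earlier exponent grows, while the new one tends to zero.

\section{The BLiN-SRS Algorithm}\label{sec:alg}

BLiN-SRS works through increasing \emph{levels}. At level $m$ it estimates one arm in each active cube to accuracy about $r_m$. Cubes are subdivided only up to a \emph{freezing level} $M$, after which the arms stay fixed. Each level takes one round of communication. Algorithm \ref{alg} gives the procedure, and Section \ref{sec:conv} specifies the sample sizes and intervals.

\begin{algorithm}[ht]
\caption{Batched Lipschitz Narrowing with Stratified Random Search (BLiN-SRS)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input.} Horizon $T$. Integer levels $0=m_0<m_1<\cdots$. A freezing level $M$ among them, or a rule for choosing it. /* The run ends after $T$ pulls. */
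\STATE \textbf{Initialization.} $\A_0=\{\X\}$.
\FOR{$m=m_0,m_1,\dots$}
\STATE If $m\le M$, draw an independent uniform point $x_q$ from each $q\in\A_m$. Otherwise keep the points drawn at level $M$.
\STATE For each $q\in\A_m$, pull $x_q$ exactly $n_m$ times and compute an interval $[L_q,U_q]$.
\STATE Let $\A'_m=\{q\in\A_m:\ U_q+2r_m\ge\max_{q'\in\A_m}L_{q'}\}$.
\STATE If $m$ is the last level, play the $x_q$ with the largest $L_q$ for all remaining pulls.
\STATE Otherwise let $m'$ be the next level. If $m<M$, form $\A_{m'}$ by splitting the cubes of $\A'_m$ into dyadic cubes of edge $r_{m'}$. If $m\ge M$, let $\A_{m'}=\A'_m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Notations and Conventions}\label{sec:conv}

Pulling $x_t$ at time $t$ returns $f(x_t)+W_t$, where the $W_t$ are independent copies of a variable $W$. The regret is $R(T)=\sum_{t\le T}\Delta(x_t)$, and $T\ge3$. We treat two noise models. The first is that of \cite{HFW}.

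\begin{assumption}\label{as:bdd}
$W$ takes values in $[-1,1]$ and has a density that is at least $\kappa_p>0$ on $[-1,1]$.
\end{assumption}

\begin{assumption}\label{as:subg}
$\E e^{\lambda W}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.
\end{assumption}

We take $n_m=\Lambda2^{\gamma m}$. With $y_1,\dots,y_{n_m}$ the rewards of $x_q$ at level $m$ and $\bar y$ their mean, the settings are
\[
\begin{array}{llll}
\text{Assumption \ref{as:bdd}:}&\gamma=1,&\Lambda=1,&[L_q,U_q]=[\max_iy_i-1,\ \min_iy_i+1];\\[2pt]
\text{Assumption \ref{as:subg}:}&\gamma=2,&\Lambda=\lceil6\log T\rceil,&[L_q,U_q]=[\bar y-r_m,\ \bar y+r_m].
\end{array}
\]
The rates are expressed through
\begin{equation}\label{eq:D}
a=d_z+\gamma-1,\qquad D_\gamma=\max\Big\{\frac{sa}{d},\ s+a-d\Big\},\qquad\theta_\gamma=\frac{D_\gamma}{D_\gamma+1}.
\end{equation}
The first entry of the maximum minus the second equals $(d-a)(1-s/d)$. Hence $D_1=d_zs/d$, while $D_2$ changes form at $d_z=d-1$. If $d_s<d$, then $D_\gamma<a$.

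Let $\Hs_m$ be the history just before the pulls of level $m$, including the points $x_q$ of that level. At level $m$, define
\[
G_m=\min_{q\in\A_m}\Delta(x_q),\qquad g_q=\Delta(x_q)-G_m,\qquad Z_m=\sum_{q\in\A_m'}\Big(1+\frac{g_q}{r_m}\Big).
\]
For the analysis we let the algorithm continue past the horizon, so that these are defined at every level. We use the following property of the intervals:
\begin{equation}\label{eq:I}
L_q\le f(x_q)\le U_q,\qquad\text{and}\qquad\Pr(U_q-L_q\ge ur_m\mid\Hs_m)\le Ce^{-cu}\quad\text{for all }u\ge0 .
\end{equation}

Under Assumption \ref{as:bdd}, the first part holds because $|W|\le1$. The width equals $(1+\min_iW_i)+(1-\max_iW_i)$. Each summand is at least $v$ with probability at most $e^{-\kappa_pvn_m}$, which gives the second part.

Under Assumption \ref{as:subg}, an interval misses $f(x_q)$ with probability at most $2T^{-3}$. We analyze the modified run in which any such interval is replaced by $[f(x_q),f(x_q)]$. This run satisfies \eqref{eq:I}, with all widths at most $2r_m$. At most $T$ intervals are computed within the horizon, so the modification changes $\E R(T)$ by at most $2/T$.

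\subsection{Analysis of BLiN-SRS}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:bdd} hold and let $f\in\F(d_z,d_s)$. Run BLiN-SRS with levels $0,1,2,\dots$ and
\[
M=\min\{m:\ H_m\ge Tr_m^{p}\},\qquad\text{where } H_m=|\A_0|+\dots+|\A_m| .
\]
Then
\[
\E R(T)\le C\,T^{\frac{d_zs}{d_zs+d}} .
\]
Moreover, $R(T)\le C\,T^{\frac{d_zs}{d_zs+d}}(\log T)^{C}$ with probability at least $1-2/T$.
\end{theorem}

The algorithm uses $d_s$, but none of $d_z,\kappa_z,\kappa_s,\kappa_p$. Note that $M\le\lceil\log_2T\rceil$, and that $M$ is known before the points of level $M$ are drawn. The proof rests on three lemmas. They hold under \eqref{eq:I} for any fixed sequence of levels, with $M$ either deterministic or as in Theorem \ref{thm:main}.

\begin{lemma}\label{lem:cover}
At every level $m\le M$, the family $\A_m$ covers $S(r_m)$, and $G_m\le r_m$. At every level $m\ge M$, we have $G_m=G_M$.
\end{lemma}

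\begin{lemma}\label{lem:surv}
For $q\in\A_m$, we have $\Pr(q\in\A'_m\mid\Hs_m)\le Ce^{-cg_q/r_m}$. The cube $\hat q\in\A_m$ with the largest $L_q$ satisfies $\E[g_{\hat q}\mid\Hs_m]\le Cr_m$.
\end{lemma}

\begin{lemma}\label{lem:count}
At every level $m$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E[Z_m\mid\Hs_m]\le C|\A_m|$;
\item $\E[Z_m\ind\{m\le M\}]\le Cr_m^{-d_z}$;
\item if $M$ is deterministic and $M\le m\le\lceil pM\rceil$, then $\E Z_m\le Cr_M^{-d}r_m^{d-d_z}$.
\end{enumerate}
\end{lemma}

We account for regret as follows. Each pull after level $M$ costs $G_M+g_q$, and the terms $G_M$ add up to at most $TG_M$. Let $R_m$ be the regret of level $m$ with these terms left out. Suppose that $m'$ is the level after $m$. If $m<M$, every arm of level $m'$ lies in some $q\in\A'_m$, and so has gap at most $g_q+2r_m$ by Lemma \ref{lem:cover}. Therefore, whether or not $m<M$,
\begin{equation}\label{eq:level}
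R_{m'}\le2\cdot2^{d(m'-m)}\,n_{m'}\,r_m\,Z_m .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that $\E R(T)\le C\,\E H_M$, and then bound $\E H_M$.

\emph{Levels up to $M$.} We have $R_0\le1$, and $R_{m+1}\le2^{d+2}Z_m$ by \eqref{eq:level}. The event $\{m<M\}$ is determined by $\Hs_m$. So Lemma \ref{lem:count}(a) gives $\E\sum_{m\le M}R_m\le C\,\E H_M$.

\emph{Levels after $M$.} By Lemma \ref{lem:cover}, the numbers $g_q$ no longer change. By Lemma \ref{lem:surv},
\[
\E\Big[\sum_{m\ge M}R_{m+1}\,\Big|\,\Hs_M\Big]\le C\sum_{q\in\A_M}\sum_{m\ge M}2^{m+1}g_q\,e^{-c2^mg_q}\le C|\A_M|,
\]
because $\sum_{m\in\mathbb Z}2^mg\,e^{-c2^mg}$ is bounded uniformly in $g\ge0$.

\emph{The term $TG_M$.} Condition on $M$ and $\A_M$. Lemma \ref{lem:cover} and Proposition \ref{prop:srs} give $T\,\E G_M\le C\,\E[Tr_M^p]\le C\,\E H_M$.

\emph{The size of $H_M$.} Let $k$ be the least integer with $r_k^{d_z+p}\le1/T$. Since $\theta_1=d_z/(d_z+p)$, we have $Tr_k^p\le T^{\theta_1}$ and $r_k^{-d_z}\le2^dT^{\theta_1}$. If $M>k$, the stopping rule failed at $M-1\ge k$, so $H_M\le(1+2^d)H_{M-1}\le(1+2^d)Tr_k^p$. If $M\le k$, we use $H_M=1+2^d\sum_{m<M}|\A'_m|$. In both cases
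\begin{equation}\label{eq:H}
H_M\le(1+2^d)T^{\theta_1}+1+2^d\sum_{m<k}|\A'_m|\,\ind\{m\le M\}.
\end{equation}
As $|\A'_m|\le Z_m$ and $d_z>0$, Lemma \ref{lem:count}(b) gives $\E H_M\le CT^{\theta_1}$. This proves the bound in expectation.

\emph{The bound with high probability.} Only the levels $m\le\lceil\log_2T\rceil$ can start within the horizon, and they involve at most $2(2T)^d$ intervals. Let $u=C\log T$ with $C$ large. By \eqref{eq:I} and Proposition \ref{prop:srs}, with probability at least $1-2/T$, all these intervals have width at most $ur_m$ and $G_M\le u^{1/s}r_M^p$. On this event $TG_M\le u^{1/s}H_M$. Also, every survivor has $g_q\le(2u+2)r_m$ by \eqref{eq:width} in the Appendix, so $R_m\le CuH_M$ at each of these levels. Finally, for $m\le M$ the cubes of $\A'_m$ lie in $S((2u+4)r_m)$, so $|\A_m'|\le Cu^dr_m^{-d_z}$ by Proposition \ref{prop:vol}. Now \eqref{eq:H} gives $H_M\le Cu^dT^{\theta_1}$, and the claim follows.
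\end{proof}

\begin{remark}\label{rem:fixed}
For a deterministic $M$, the same proof gives $\E R(T)\le C(r_M^{-d_z}+Tr_M^p)$. If (Z) holds with $d_z=0$, then \eqref{eq:H} gives $\E R(T)\le C\log T$.
\end{remark}

\subsection{BLiN-SRS with Few Rounds of Communication}

When both dimensions are known, most levels can be skipped. The next theorem covers both noise models.

\begin{theorem}\label{thm:batch}
Let Assumption \ref{as:bdd} or \ref{as:subg} hold, and let $f\in\F(d_z,d_s)$. Let $M$ be the least integer with $r_M^{p(D_\gamma+1)}\le1/T$, and let the last level be $K=\lceil pM\rceil$.
\begin{enumerate}[leftmargin=*]
\item If $a\ne d$ or $s=d$, then Definition \ref{def:levels} produces $\O(\log\log T)$ levels, and with these levels $\E R(T)\le C\Lambda T^{\theta_\gamma}$.
\item In all cases, for every integer $J\ge1$, there is a choice of at most $J+2$ levels with which $\E R(T)\le C\Lambda J\,T^{\theta_\gamma+(d+\gamma)/J}$.
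\end{enumerate}
\end{theorem}

\begin{definition}\label{def:levels}
Let $m^*=M$ if $a<d$, and $m^*=K$ otherwise. Let $\eta=a$ if $s=d$, and $\eta=\min\{a,|a-d|\}$ otherwise. Put $\beta=\frac{\eta}{2(d+\gamma)}$. The level after $m<K$ is $m+1+\lfloor\beta|m-m^*|\rfloor$, except that a step which would jump over $M$ or $K$ ends at the first of them that it reaches.
\end{definition}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Let $\phi(m)=(a-d)m+d\min\{m,M\}$. Parts (b) and (c) of Lemma \ref{lem:count} say that
\begin{equation}\label{eq:phi}
n_mr_m\,\E Z_m\le C\Lambda2^{\phi(m)}\qquad\text{at every level }m\le K .
\end{equation}
The function $\phi$ has slope $a>0$ on $[0,M]$ and slope $a-d$ on $[M,K]$. Also $\phi(M)=pM\cdot sa/d$ and $\phi(K)\le pM(s+a-d)+C$. Hence
\begin{equation}\label{eq:phimax}
\max_{0\le m\le K}2^{\phi(m)}=2^{\phi(m^*)}\le Cr_M^{-pD_\gamma}.
\end{equation}
By the choice of $M$, both $r_M^{-pD_\gamma}$ and $Tr_M^p$ are at most $CT^{\theta_\gamma}$. By Proposition \ref{prop:srs} and Lemma \ref{lem:surv}, the term $TG_M$ and the pulls after level $K$ cost at most $CT(r_M^p+r_K)\le CT^{\theta_\gamma}$ in expectation. With $R_0\le\Lambda$, \eqref{eq:level} and \eqref{eq:phi}, we get
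\begin{equation}\label{eq:master}
\E R(T)\le C\Lambda T^{\theta_\gamma}+C\Lambda\sum_{j\ge1}2^{\phi(m_{j-1})+(d+\gamma)(m_j-m_{j-1})}.
\end{equation}

\textbf{Part 1.} We have $\eta>0$ and $\phi(m)\le\phi(m^*)-\eta|m-m^*|$ on $[0,K]$; note that $K=M$ if $s=d$. So the $j$-th term in \eqref{eq:master} is at most $2^{d+\gamma}2^{\phi(m^*)-\eta|m_{j-1}-m^*|/2}$. The levels are distinct integers, so these terms sum to at most $C2^{\phi(m^*)}\le CT^{\theta_\gamma}$. Apart from at most two shortened steps, a step from below $m^*$ multiplies the distance to $m^*$ by at most $1-\beta$, and a step from above $m^*$ multiplies it by at least $1+\beta$. Since $K=\O(\log T)$, there are $\O(\log\log T)$ levels.

\textbf{Part 2.} Use $M$, $K$ and the multiples of $\lceil K/J\rceil$ in $[0,K)$. Every step is at most $K/J+1$, and $2^K\le CT$. The claim follows from \eqref{eq:phimax} and \eqref{eq:master}.
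\end{proof}

\subsection{BLiN-SRS in Sub-Gaussian Environments}

Under Assumption \ref{as:subg}, Theorem \ref{thm:batch} already improves on the zooming rate when $d_s<d$. Restarting removes its need to know $d_z$.

\begin{theorem}\label{thm:subg}
Let Assumption \ref{as:subg} hold. There is an algorithm that uses only $T$, $d$ and $d_s$ and satisfies $\E R(T)\le CT^{\theta_2}(\log T)^C$ for every $f\in\F(d_z,d_s)$.
\end{theorem}

\begin{proof}
For $M=0,1,2,\dots$, make a fresh run of BLiN-SRS with freezing level $M$ and levels $0,1,\dots,\lceil pM\rceil$. At the last level, record the selected arm $\hat x_M$ and start the next run. Put $\eps_M=r_M^p$, and charge $n_mr_m|\A_m|$ for level $m$. If the next level would raise the charge of the current run above $T\eps_M$, stop exploring and play $\hat x_{M-1}$ until the horizon. Here $\hat x_{-1}$ is any arm. Exploration stops at the latest when $T\eps_M<1$, so there are $\O(\log T)$ runs.

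For the analysis, generate all these runs independently and in full. Let $V_M$ be the full charge of run $M$. Since $|\A_{m+1}|\le2^dZ_m$, inequalities \eqref{eq:phi} and \eqref{eq:phimax}, which hold for every deterministic $M$, give $\E V_M\le C(\log T)^2\eps_M^{-D_2}$.

By \eqref{eq:width}, all survivors have $g_q\le6r_m$. By Proposition \ref{prop:srs}, outside an event of probability $1/T$, every run has $G_M\le C(\log T)^{1/s}\eps_M$. Since $\eps_M\le2r_m$ at all levels of run $M$, a pull at level $m$ then costs at most $C(\log T)^{1/s}r_m$. So run $M$ costs at most $C(\log T)^{1/s}\min\{V_M,T\eps_M\}$.

By Proposition \ref{prop:srs} and Lemma \ref{lem:surv}, $\E\Delta(\hat x_{M-1})\le C\eps_M$. Stopping in run $M$ requires $V_M>T\eps_M$, and this event is independent of $\hat x_{M-1}$. By Markov's inequality, the pulls after stopping in run $M$ contribute at most
\[
CT\eps_M\,\Pr(V_M>T\eps_M)\le C\min\{\E V_M,T\eps_M\}
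\]
to $\E R(T)$. Sum over the runs, and use $\min\{\eps^{-D_2},T\eps\}\le T^{\theta_2}$ for all $\eps>0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

By Proposition \ref{prop:vol}, the class $\F(d_z,d_s)$ is empty unless $d_s+d_z\ge d$. The next theorem covers all remaining pairs with $d_s<d$.

\begin{theorem}\label{thm:lower}
Let $W$ be uniform on $[-1,1]$ (with $\gamma=1$) or standard Gaussian (with $\gamma=2$). Let $0<d_z\le d$ and $0<s_0\le d_s<d$, with $s_0+d_z\ge d$. Define $D_\gamma$ and $\theta_\gamma$ by \eqref{eq:D} with $s=d_s$. There are $\kappa_z,\kappa_s,c>0$, depending only on $d,d_z,d_s,s_0$, such that for all $T$, all $B\ge1$ and every possibly randomized algorithm,
\[
\sup_{f\in\F(d_z,s_0)}\E R(T)\le B\qquad\Longrightarrow\qquad\sup_{f\in\F(d_z,d_s)}\E R(T)\ge c\,TB^{-1/D_\gamma}.
\]
In particular, every algorithm satisfies $\sup_{f\in\F(d_z,d_s)}\E R(T)\ge c\,T^{\theta_\gamma}$.
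\end{theorem}

The conclusion persists for larger $\kappa_z$ and smaller $\kappa_s$. With Theorem \ref{thm:main}, it shows that the minimax regret under uniform noise is $\Theta(T^{\frac{d_zd_s}{d_zd_s+d}})$ for $d_s<d$. The proof uses the following functions. We write $\Delta_i$ for the gap function of $f_i$.

\begin{lemma}\label{lem:family}
In the setting of Theorem \ref{thm:lower}, there are $\kappa_z,\kappa_s,c_1>0$ with the following property. Let $r\le2^{-6}$ be a power of two, let $\eps=r^p$, and let $h\in\{r,\eps\}$. Then there are $N\ge\max\{4,c_1h^{d-d_z}r^{-d}\}$ disjoint open cubes $O_1,\dots,O_N$, a function $f_0\in\F(d_z,s_0)$ and functions $f_1,\dots,f_N\in\F(d_z,d_s)$, all with unique maximizers, such that for $i\ge1$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item outside $O_i$, we have $f_i=f_0$ and $\Delta_i\ge c_1\eps$;
\item inside $O_i$, we have $|f_i-f_0|\le\min\{h,2\Delta_0\}$.
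\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $D=D_\gamma$. Let $c_0\le2^{-6p}$ be a small constant, and let $r$ be the largest power of two with $\eps=r^p\le c_0B^{-1/D}$. The quantity $h^{d-a}r^{-d}$ equals $\eps^{-d_sa/d}$ for $h=r$, and $\eps^{-(d_s+a-d)}$ for $h=\eps$. Choose $h$ to give the larger value. Then the family of Lemma \ref{lem:family} has $Nh^{1-\gamma}\ge c_1\eps^{-D}$.

Let $\Pr_i$ be the law of the interaction under $f_i$, and let $T_i$ be the number of pulls in $O_i$. Put $I_i=\E_0\sum_{t\le T}|f_i(x_t)-f_0(x_t)|^\gamma$. The cubes are disjoint and the expected regret on $f_0$ is at most $B$, so (i) and (ii) give
\[
\sum_{i=1}^NI_i\le2h^{\gamma-1}B .
\]
At most one index has $\E_0T_i>T/2$. So some $i$ has $\E_0T_i\le T/2$ and
\[
I_i\le\frac{4h^{\gamma-1}B}{N}\le\frac{4c_0^D}{c_1}\le\frac14,
\]
where the last inequality fixes $c_0$.

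The total variation distance between $\Pr_0$ and $\Pr_i$ is at most $\frac12I_i^{1/\gamma}$. To see this for uniform noise, give the two interactions the same internal randomness, and couple their rewards maximally until they first differ. Given agreement so far, the rewards at time $t$ differ with probability at most $\frac12|f_i(x_t)-f_0(x_t)|$, and we sum over $t$. For Gaussian noise, the chain rule gives $\mathrm{KL}(\Pr_0\|\Pr_i)=I_i/2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ applies.

The distance is therefore at most $1/4$, so $\E_iT_i\le3T/4$. By (i),
\[
\E_iR(T)\ge c_1\eps T/4\ge c\,TB^{-1/D},
\]
where we may take $c\le1$. For the last claim, take $B=T^{\theta_\gamma}$, so that $TB^{-1/D}=B$, and use $\F(d_z,s_0)\subseteq\F(d_z,d_s)$.
\end{proof}

\begin{remark}
The scattering dimension cannot be dropped from the input. If $s_0<d_s$, an algorithm that is rate-optimal on $\F(d_z,s_0)$ has $B$ polynomially smaller than $T^{\theta_\gamma}$, so its regret on $\F(d_z,d_s)$ is polynomially larger than $T^{\theta_\gamma}$. For bounded noise this trade-off is attained. By Remark \ref{rem:fixed}, the choice $r_M^{-d_z}\asymp B$ gives regret $\O(B+TB^{-1/D_1})$ for all $d_s$ simultaneously.
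\end{remark}

\begin{remark}
If $d_s\ge d$, then $\F(d_z,d_s)$ contains $\F(d_z,s')$ for every $s'<d$. Letting $s'\uparrow d$ shows that no exponent below $\theta_\gamma$ holds for all $\kappa_z,\kappa_s$. In this case we claim optimality of the exponent only.
\end{remark}

\section{Conclusion}

For Lipschitz bandits with bounded noise whose density is bounded below, the minimax regret is governed by the product $d_z\min\{d_s,d\}/d$. It is attained by narrowing to a coarse scale and then sampling one arm in each cube. The same method gives the minimax exponent for sub-Gaussian noise. Two questions remain open: whether the logarithmic factors in the sub-Gaussian case are needed, and whether Theorem \ref{thm:batch} can be made adaptive to $d_z$, as \cite{Feng} did for BLiN.

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
The family $\A_0$ covers $\X$. Let $m<M$, and suppose that $\A_m$ covers $S(r_m)$. If $q\in\A_m$ meets $S(r_m)$, then $\Delta(x_q)\le2r_m$, so $U_q+2r_m\ge f^*\ge\max_{q'}L_{q'}$ and $q$ survives. Hence the family of the next level $m'$ covers $S(r_m)\supseteq S(r_{m'})$. For $m\le M$, a cube of $\A_m$ containing $x^*$ shows that $G_m\le r_m$. For $m\ge M$ the arms are fixed, and a best active arm survives because $U_q\ge f(x_q)\ge\max_{q'}L_{q'}$.
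\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:surv}]
Choose $q^*\in\A_m$ with $g_{q^*}=0$, as a function of $\Hs_m$. If $q$ survives, then $U_q+2r_m\ge L_{q^*}$. Both intervals contain the true values, so
\begin{equation}\label{eq:width}
g_q\le2r_m+(U_q-L_q)+(U_{q^*}-L_{q^*}).
\end{equation}
One of the two widths is then at least $g_q/2-r_m$, and \eqref{eq:I} gives the first claim. For the second, $f(x_{\hat q})\ge L_{\hat q}\ge L_{q^*}$ implies $g_{\hat q}\le U_{q^*}-L_{q^*}$. By \eqref{eq:I}, this width has conditional mean at most $Cr_m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
By Lemma \ref{lem:surv}, after decreasing $c$,
\begin{equation}\label{eq:Z}
\E[Z_m\mid\Hs_m]\le C\sum_{q\in\A_m}e^{-cg_q/r_m}.
\end{equation}
This gives (a).

The event $\{m\le M\}$ is determined by $\Hs_m$. On it, the cubes have edge $r_m$, and $g_q\ge\Delta(x)-2r_m$ for all $x\in q$. So the sum in \eqref{eq:Z} is at most $Cr_m^{-d}\int_\X e^{-c\Delta/r_m}d\nu$, and \eqref{eq:int} gives (b).

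For (c), we have $\A_m\subseteq\A_M$ and $g_q=\Delta(x_q)-G_M\ge0$. Hence
\[
e^{-cg_q/r_m}\le e^{-c\Delta(x_q)/(2r_m)}+\ind\{G_M>\Delta(x_q)/2\}.
\]
Condition on $\A_M$ and $x_q$, and apply Proposition \ref{prop:srs} with $t=\Delta(x_q)/2$. Averaging over $x_q$ and summing over $q\in\A_M$ yields
\[
\E Z_m\le Cr_M^{-d}\int_\X\Big(e^{-c\Delta/(2r_m)}+e^{1-\kappa_s(\Delta/(2r_M^p))^s}\Big)d\nu .
\]
Now apply \eqref{eq:int} to both terms, and use $r_M^p\le2r_m$.
\end{proof}

\section{Construction of the Hard Instances}

We construct losses and negate them at the end. The basic loss has many identical wells of width $r$, and each alternative deepens one of them. The difficulty is that (S) measures gaps relative to the oscillation on each cube. It would fail on a large, nearly flat cube around the deepened well. We therefore add thin ridges at all scales, so that a cube of edge $\rho$ has oscillation at least $c\rho^p$, and we deepen only wells that are not crowded by ridges.

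\begin{proof}[Proof of Lemma \ref{lem:family}]
Here $p=d/d_s>1$, and we put $p_0=d/s_0\ge p$. Constants depend only on $d,d_z,d_s,s_0$. Let $w$ be the largest power of two not exceeding $\min\{1/4,\,16h^{(d-d_z)/d}\}$. Since $d-d_z\le d_s$ and $r^p\le h\le r$, we have $h^{(d-d_z)/d}\ge h^{1/p}\ge r$. Therefore
\begin{equation}\label{eq:w}
w\ge16r,\qquad\tfrac14h^{1/p}\le\tfrac14h^{(d-d_z)/d}\le w\le16h^{(d-d_z)/d}.
\end{equation}
Call the dyadic cubes of edge $r$ \emph{cells}, and the dyadic subintervals of $[0,1]$ of length $r$ \emph{columns}. Let $\sigma(x)\in[0,1]$ be $2/r$ times the distance from $x$ to the nearest cell center. Then $\sigma$ is $(2/r)$-Lipschitz and equals $1$ on cell boundaries. In each cell, the set $\{h\sigma^p\le t\}$ occupies the fraction $\min\{1,t/h\}^{d_s}$.

\medskip\noindent\textbf{Step 1: ridges and candidates.}
Let $b=(1-2^{1-p})/128$. For $u\in[0,1]$, define the $1$-Lipschitz function
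\[
\psi(u)=\max_{\ell,k}\,\big(b\ell^p-|u-k\ell|\big)_+ ,
\]
where $\ell$ ranges over the powers of two in $[256r,1]$ and $k$ over the positive integers. If there is no such $\ell$, let $\psi=0$. Let $E$ be the union of the columns on which $\psi$ is not identically zero.

The columns contributed by the pair $(\ell,k)$ lie within distance $b\ell^p+r\le\ell/2$ of $k\ell$. They can meet $[0,v]$ only if $k\le2v/\ell$. So, with $|\cdot|$ denoting length,
\begin{equation}\label{eq:E}
|E\cap[0,v]|\le\sum_\ell\frac{2v}{\ell}\cdot2(b\ell^p+r)\le4v\Big(\frac1{128}+\frac1{128}\Big)=\frac v{16}\qquad(0<v\le1).
\end{equation}

Call a union $Y$ of consecutive columns \emph{dense} if $|Y\cap E|>|Y|/2$. Call a column \emph{good} if it lies in no dense interval. Note that $\psi$ vanishes on good columns. Suppose that a dense interval $Y=[u,v]$ contains a column of $[0,w/2]$. Then $v\le w$, since otherwise $|Y|>v/2$, and \eqref{eq:E} contradicts density. Take a minimal family of dense intervals that contains all the columns of $[0,w/2]$ that are not good. By minimality, no column lies in three of them. So their total length is at most $4|E\cap[0,w]|\le w/4$. Thus at least half the columns of $[0,w/2]$ are good.

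A \emph{candidate} is the center $z$ of a cell in $[0,w/2]^d$ whose projection on the first coordinate is a good column. Let $O_z$ be the interior of that cell. The number of candidates is $N\ge\frac12(w/2r)^d$, which is as large as claimed by \eqref{eq:w}. Candidates have the following property.
\begin{itemize}
\item[($*$)] If a cube $q'\subseteq\X$ of edge $\rho'\ge8r$ contains a candidate, then the cells inside $q'$ on which $\psi(x_1)\equiv0$ have total volume at least $(\rho'/4)^d$.
\end{itemize}
Indeed, the columns that meet the first side of $q'$ form an interval that contains a good column, so it is not dense. At most two of these columns are not contained in that side. So the side contains columns on which $\psi\equiv0$ of total length at least $\rho'/2-2r\ge\rho'/4$. Every other side contains columns of total length at least $\rho'-2r\ge\rho'/4$.

\medskip\noindent\textbf{Step 2: the functions.}
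Let $\mathbf 1=(1,\dots,1)$, and define
\[
F(x)=(\|x\|-w)_+^p+h\sigma(x)^p+\psi(x_1),\qquad P(x)=3\big(4\|x-\mathbf 1\|\big)^{p_0}-\frac\eps2,\qquad F_0=\min\{F,P\}.
\]
Since $0\le F\le2$, we have $F_0=F$ outside $[3/4,1]^d$. For a candidate $z$ we have $F_0=h\sigma^p$ on $O_z$. Let $F_z=F_0$ outside $O_z$, and on $O_z$ let
\[
F_z=\begin{cases}\eps\big((2\sigma)^p-1\big)&\text{if }\sigma\le1/2,\\ h(2\sigma-1)^p&\text{if }\sigma\ge1/2.\end{cases}
\]
Then $F_z$ is continuous, $F_z\le F_0\le F$, and
\begin{equation}\label{eq:well}
F_z(x)+\eps=(4\|x-z\|)^p\qquad\text{for }\|x-z\|\le r/4 .
\end{equation}
As $\eps\le h\le r$, both $F$ and the restriction of $F_z$ to $O_z$ are $4p$-Lipschitz. So $F_0$ and $F_z$ are $\Gamma$-Lipschitz with $\Gamma=3p_04^{p_0}$. Put $f_0=-F_0/\Gamma$ and $f_z=-F_z/\Gamma$. These functions are $1$-Lipschitz, their unique maximizers are $\mathbf 1$ and $z$, and
\[
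\Gamma\Delta_0=F_0+\eps/2,\qquad\Gamma\Delta_z=F_z+\eps .
\]
Outside $O_z$ we have $\Gamma\Delta_z\ge\eps/2$, which gives (i). On $O_z$ we have $0\le F_0-F_z\le F_0+\eps\le\min\{2h,2\Gamma\Delta_0\}$, which gives (ii).

\medskip\noindent\textbf{Step 3: condition (Z).}
It suffices to show that $\nu\{\Gamma\Delta\le t\}\le Ct^{d-d_z}$ for $0<t\le1$ and $\Delta\in\{\Delta_0,\Delta_z\}$. The bound is trivial for $t>1$, and (Z) then follows by comparing volumes. The set in question is contained in
\[
\{F\le t\}\ \cup\ \{P+\eps/2\le t\}\ \cup\ \{x\in O_z:F_z(x)+\eps\le t\}.
\]
The second set has measure at most $t^{s_0}$. The third has measure at most $t^{d_s}$: use \eqref{eq:well} if $t<\eps$, and $\nu(O_z)=\eps^{d_s}$ otherwise. Both bounds are at most $t^{d-d_z}$.

The first set lies in $[0,w+t^{1/p}]^d$. If $t\ge h$, then by \eqref{eq:w} its measure is at most $17^dt^{d-d_z}$. If $t\le h$, it lies in $[0,5w]^d\cap\X$, which is a union of cells. Its measure is then at most
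\[
(5w)^d(t/h)^{d_s}\le80^dh^{d-d_z}(t/h)^{d-d_z}=80^dt^{d-d_z}.
\]

\medskip\noindent\textbf{Step 4: condition (S) for $f_0$, and for $f_z$ on small cubes.}
Let $q$ be a cube of edge $\rho$ that contains the maximizer $x^*$. For $u\le\rho$, the points of $q$ within distance $u$ of $x^*$ have volume at least $u^d$. Suppose that, for some $\lambda\le1/2$, the gap is a positive multiple of $\|x-x^*\|^{p'}$ whenever $\|x-x^*\|\le\lambda\rho$. The cube $q$ has a point at distance $\lambda\rho$ from $x^*$. So $S(\alpha\max_q\Delta)$ contains all points within distance $\alpha^{1/p'}\lambda\rho$ of $x^*$, and
\[
\nu\big(q\cap S(\alpha\max\nolimits_q\Delta)\big)\ge\lambda^d\alpha^{d/p'}\nu(q).
\]
If $\|x-\mathbf 1\|\le1/24$, then $P(x)\le3\cdot6^{-p_0}\le2^{-p}\le F(x)$. So for $f_0$ the argument applies to every $q$, with $\lambda=1/24$ and $p'=p_0$. Hence $f_0\in\F(d_z,s_0)$. By \eqref{eq:well}, it applies to $f_z$ when $\rho\le512r$, with $\lambda=2^{-11}$ and $p'=p$.

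\medskip\noindent\textbf{Step 5: condition (S) for $f_z$ on large cubes.}
Let $q\ni z$ have edge $\rho>512r$, and let $\omega=\max_q(F_z+\eps)$. Take a subcube of $q$ of edge $\rho/2$ that contains $z$. It lies in $[0,5/8]^d$. Let $\ell$ be the largest power of two not exceeding $\rho/2$, so that $\ell\ge256r$ and $\ell>\rho/4$. The subcube has a point whose first coordinate is a positive multiple of $\ell$. At that point $\sigma=1$, $F_z=F$ and $\psi\ge b\ell^p$. Therefore $\omega\ge h+b(\rho/4)^p$. For $\alpha\in(0,1]$ and $t=\alpha\omega$, this gives
\begin{equation}\label{eq:t}
t^{d_s}\ge c\,\alpha^{d_s}\rho^d\qquad\text{and}\qquad\min\{1,t/h\}\ge\alpha .
\end{equation}
We must show that $V=\nu(q\cap\{F_z+\eps\le t\})$ is at least $c\,\alpha^{d_s}\rho^d$.

\textbf{Case I:} $t\le3\eps$. By \eqref{eq:well}, all points within distance $(t/3)^{1/p}/4$ of $z$ have $F_z+\eps\le t$. So $V\ge ct^{d_s}$, and \eqref{eq:t} applies.

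\textbf{Case II:} $t>3\eps$. Take a subcube $q'$ of $q$ that contains $z$ and has edge
\[
\rho'=\min\{\rho,\ w/2+(t/3)^{1/p}\}\ge8r .
\]
Since $\|z\|\le w/2$, we have $(\|x\|-w)_+^p\le t/3$ on $q'$. So $F_z+\eps\le F+\eps\le t$ at every point of $q'$ with $\psi(x_1)=0$ and $h\sigma^p\le t/3$. By ($*$),
\[
V\ge c\,(\rho')^d\min\{1,t/h\}^{d_s}.
\]
If $\rho'=\rho$, the second inequality in \eqref{eq:t} gives the claim. Otherwise \eqref{eq:w} gives $\rho'\ge c\max\{h,t\}^{1/p}$. Then $V\ge c\,(\max\{h,t\}\min\{1,t/h\})^{d_s}=ct^{d_s}$, and the first inequality in \eqref{eq:t} gives the claim.

Hence $f_z\in\F(d_z,d_s)$, with constants that do not depend on $r$, $h$ or $z$.
\end{proof}

\end{document}
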